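# Breaking the k+1 Barrier for Smoothed Column Subset Selection with Multi-Swap Local Search

Claude

*Autonomous unpublished manuscript*

## Abstract

The Column Subset Selection (CSS) problem asks for exactly $k$ columns of an $n\times d$ matrix whose span approximates the matrix. Volume sampling comes within a factor $k+1$ of the squared Frobenius error of the best rank-$k$ approximation, and on worst-case inputs no choice of columns does better. We show that this barrier is unstable. Take any matrix and add to each column independent Gaussian noise whose covariance is $\sigma^2$ times the second-moment matrix of the columns. Fix $\sigma\in(0,1/6]$ and $\epsilon\in(0,1]$, and let $d\ge Ck^{1+\epsilon}$ for a large constant $C$. Then, with probability at least $0.99$, the perturbed matrix has $k$ columns with ratio $O(\sqrt{k/\log k})$. No assumption on the spectrum is needed, and the bound is tight when $d$ is polynomial in $k$. In the spectral norm we obtain the factor $O(\sqrt d)$, together with a smoothed, constant-factor form of the Goreinov–Tyrtyshnikov–Zamarashkin conjecture. On the same inputs, a local search algorithm that exchanges $p$ columns at once attains ratio $O(k/\sqrt{p\log p})$ with probability $0.9$, in time $O(nd\,\mathrm{poly}(k))+p^{O(p)}$. We also give inputs on which no solution within $p$ swaps of its initial solution has ratio below $\Omega(k/\sqrt{p\log d})$, provided $\log d$ is at most a small multiple of $k$.

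## 1 Introduction

Selecting actual columns of a data matrix gives a low-rank approximation that can be read in terms of the original features. The basic question is how much accuracy this costs compared with the Singular Value Decomposition.

**Definition 1.1.** *Given $A\in\mathbb R^{n\times d}$ and $k\le\min\{n,d\}$, the CSS problem asks for a set $S$ of $k$ column indices minimizing $f(A,S)=\|A-A_SA_S^\dagger A\|_F^2$. The set has ratio $\rho$ if $f(A,S)\le\rho\|A-A_k\|_F^2$, where $A_k$ is a best rank-$k$ approximation.*

Ratio $k+1$ is always attainable and cannot be improved in general [8]. Later work has therefore aimed to reach ratio $O(k)$ quickly [7, 13, 4]. Zou, Huang, Xu, Wang and Feng [21] proposed a linear-time single-swap local search with stated ratio $53(k+1)$. They asked for multi-swap algorithms with guarantees. The ratios in their experiments are far below $k+1$.

Two questions arise. Does the lower bound $k+1$ survive a small perturbation of the input? If it does not, how much of the improvement can larger swaps recover? We answer both in the following model.

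**Definition 1.2.** *The $\sigma$-smoothing of $A\in\mathbb R^{n\times d}$ is*
$$\tilde A=AF,\qquad F=I+\frac{\sigma}{\sqrt d}\,G,$$
*where $G$ is a $d\times d$ standard Gaussian matrix. Equivalently, each column receives independent noise $\mathcal N(0,\sigma^2AA^\top/d)$.*

With high probability, this perturbation changes every singular value by a factor of at most $1\pm3\sigma$. It therefore preserves spectral gaps and does not make the problem easy by inflating $\|A-A_k\|_F$. The matrix $A$ is arbitrary, the algorithm sees only $\tilde A$, and ratios are measured on $\tilde A$.

### 1.1 Our Contribution

In this summary, $\sigma\in(0,1/6]$ and $\epsilon\in(0,1]$ are fixed and $d\ge Ck^{1+\epsilon}$. The theorems give the dependence on $\sigma$ and the success probabilities.

- **The smoothed ratio.** For every $A$, the matrix $\tilde A$ has $k$ columns with ratio $O(\sqrt{k/\log k})$ (Theorem 3.6). For $d\le k^{O(1)}$, this is optimal up to a constant (Theorem 4.1).
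- **The spectral norm.** Goreinov, Tyrtyshnikov and Zamarashkin [11] conjectured that every $k\times d$ matrix with orthonormal rows has a $k\times k$ submatrix whose inverse has norm at most $\sqrt d$. The classical bound is $\sqrt{k(d-k)+1}$. We prove the bound $O(\sqrt d)$ after smoothing, and the same factor for spectral-norm CSS (Theorem 3.6).
- **Multi-swap local search.** One $p$-swap, chosen from a sampled pool of $O(p^{1+\epsilon})$ columns, gives ratio $O(k/\sqrt{p\log p})$ (Theorem 3.8). The running time is linear in $n$ and $d$, with an additive term $p^{O(p)}$. In particular, for any fixed $\zeta>0$ and large $k$, ratio $\zeta k$ is attainable in time $O(ndk)$. The trade-off is tight for the $p$-swap neighborhood of our initial solution when $d\le p^{O(1)}$ (Theor'em 4.1).

The main obstacle is that a square submatrix obtained by sampling typically has a few very small singular values, and these amplify the residual. They can be removed by moving each column slightly in a direction that depends on the whole submatrix. An algorithm cannot move columns. We show that on a smoothed input it can obtain the same effect by selecting columns whose noise already points in the required directions.

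**Table 1:** Results with exactly $k$ columns. In the smoothed rows, $\sigma$ is constant and $d\ge Ck^{1+\epsilon}$.

| Reference | Input | Ratio | Running time |
|---|---|---|---|
| [8, 7, 13] | worst case | $k+1$ (tight) | polynomial |
| [4] with [10] | worst case | $2(k+1)$ | $O(ndk)$ |
| [21], as stated there | worst case | $53(k+1)$ | $O(ndk^4\log k)$ |
| This paper | smoothed | $O(k/\sqrt{p\log p})$ | $O(nd\,\mathrm{poly}(k))+p^{O(p)}$ |
| This paper, $p=k$ | smoothed | $O(\sqrt{k/\log k})$, tight for $d\le k^{O(1)}$ | $O(nd\,\mathrm{poly}(k))+k^{O(k)}$ |

### 1.2 Related Work

Swap-based algorithms for CSS appear in [17, 21]. We do not use their analyses. Dereziński, Khanna and Mahoney [6] improve the analysis of volume sampling under stable-rank and decay assumptions, but their bounds return to order $k$ at a sharp spectral drop. The gap between volume sampling and optimal selection for a given spectrum is posed as a problem in [2, Section 4.2]. The bound $\sqrt{k(d-k)+1}$ is from [11, 12]. Recent algorithms for selecting well-conditioned submatrices include [15, 18].

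Smoothed analysis of a single square matrix [19] shows that noise keeps its smallest singular value from being unusually small. We need a submatrix whose smallest singular value is unusually large. For a Gaussian matrix this is an exponentially rare event [20]. We find such a submatrix using the spread lemma [1, 9] and a comparison argument in the style of McDiarmid [16].

Our initial solution is the adaptive randomized pivoting of Cortinovis and Kressner [4]. The symmetric-polynomial calculations follow the standard analysis of volume sampling [8, 13].

## 2 Preliminaries

Write $s_i(A)$ for the $i$-th largest singular value and $\tau_k(A)=\|A-A_k\|_F^2$. Let $\Pi_S$ be the orthogonal projection onto the span of $\tilde A_S$, and let $e_j$ be the $j$-th elementary symmetric polynomial. Logarithms are natural. Unless called absolute, the constants $c,C$ may depend on $\epsilon$ only. We count real arithmetic operations.

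**Fact 2.1** ([5]). *Let $\Gamma$ be an $a\times b$ standard Gaussian matrix with $a\le b$. Except with probability $2e^{-t^2/2}$, its singular values lie in $[\sqrt b-\sqrt a-t,\sqrt b+\sqrt a+t]$.*

We use two consequences. First, for $\sigma\le1/6$, except with probability $2e^{-d/2}$,
$$\tfrac12\le s_d(F)\le s_1(F)\le\tfrac32. \tag{1}$$
Second, let $b\ge100a$ and $s>0$, and let $Z_0$ be a fixed $a\times b$ matrix. Restricting to a $(b-a)$-dimensional subspace of $\ker Z_0$ shows that, except with probability $2e^{-b/25}$,
$$s_a(Z_0+s\Gamma)\ge s\sqrt b/2. \tag{2}$$

**Fact 2.2** (spread lemma [9]). *There is an absolute constant $C_0$ with the following property. Let $\Sigma$ be a random $p$-subset of a finite set, where $p\ge2$ and $\Pr[J\subseteq\Sigma]\le q^{|J|}$ for all $J$. Retain each element independently with probability at least $C_0q\log p$. With probability at least $0.99$, the retained set contains a set in the support of $\Sigma$.*

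The value $0.99$ follows from the version with probability $1/2$ by taking a union of seven independent samples.

**Fact 2.3** (negative association [3]). *Suppose a $p$-set $S$ is drawn with probability proportional to the corresponding principal minor of a positive definite matrix. Then $\Pr[J\subseteq S]\le\prod_{j\in J}\Pr[j\in S]$.*

**Fact 2.4** ([20]). *There are absolute constants $c,C$ such that, for $1\le t\le k/2$, the $t$-th smallest singular value of a $k\times k$ standard Gaussian matrix is at most $Ct/\sqrt k$, except with probability $Ce^{-ct^2}$.*

## 3 Multi-Swap Local Search Algorithm for the Smoothed CSS Problem

Algorithm 1 builds an initial solution from the first half of the columns. It then performs one multi-swap, with candidates from the second half. The split makes the noise of the candidates independent of the columns that are kept.

**Algorithm 1** MSCSS

**Input:** a matrix $\tilde A$, a rank $k$, a swap size $p$, and a pool size $m$.
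**Output:** a set of $k$ column indices.

1. Let $A'$ consist of the first $\lfloor d/2\rfloor$ columns of $\tilde A$.
2. Using Frequent Directions [10], compute $V$ with $k$ orthonormal rows such that $\|A'(I-V^\top V)\|_F^2\le2\tau_k(A')$.
3. Pick $k$ columns of $V$ in turn, each with probability proportional to its squared distance from the span of the earlier picks. Let $S_0$ be their indices, and let $T$ be the first $k-p$ of them.
4. Return MS$(\tilde A,S_0,T,m)$.

**Algorithm 2** MS

1. Draw a uniformly random $m$-subset $P$ of $\{\lfloor d/2\rfloor+1,\dots,d\}$.
2. Find the $p$-subset $Q\subseteq P$ minimizing $f(\tilde A,T\cup Q)$.
3. Return the better of $S_0$ and $T\cup Q$.

The analysis has three ingredients. Lemma 3.1 shows that selection can imitate a small shift of the noise. Lemma 3.2 supplies submatrices that such a shift can repair. Lemma 3.3 shows that the remaining noise does not undo the repair. Proofs omitted from this section are in Appendix A.1.

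**Lemma 3.1.** *Let $p\ge10$ and $a>0$. Let $S$ be a random $p$-subset of $[m]$ with $\Pr[J\subseteq S]\le q^{|J|}$ for all $J$. For each value of $S$, fix an open set $\mathcal G_S\subseteq\mathbb R^{p\times S}$ and a matrix $U(S)\in\mathbb R^{p\times S}$ whose columns have norm at most $a\sqrt{\log p}$. Let $N$ be an independent standard Gaussian matrix, and suppose*
$$\Pr[U(S)+N\in\mathcal G_S]\ge\tfrac12,\qquad 3C_0\,q\,p^{2a+a^2/2}\log p\le1.$$
*Then a $p\times m$ standard Gaussian matrix $\Gamma$ satisfies $\Gamma_S\in\mathcal G_S$ for some $S$, with probability at least $0.99$.*

The shift $U(S)$ may depend on all of $S$, but each of its columns must be short. We obtain such shifts from a regularized form of volume sampling. Consider the setting
$$1\le L\le16p^{2/3},\qquad m=\lceil Lp^{1+\epsilon}\rceil,\qquad Z_0\in\mathbb R^{p\times m}\text{ has squared column norms at most }Lp. \tag{3}$$
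Put $\kappa=\operatorname{tr}(I+Z_0Z_0^\top/m)^{-1}$. Jensen's inequality gives $\kappa\ge p/(1+L)\ge p^{1/3}/17$.

**Lemma 3.2.** *Fix $\epsilon,\gamma\in(0,1]$ and let $p$ be sufficiently large in terms of them. Assume (3). Let $Y=Z_0+s\Gamma$, where $\Gamma$ is standard Gaussian and $1\le s\le\sqrt2$. Let $\gamma\le x\le\log p$, put $\beta=\sqrt{x\kappa}$, and fix a matrix $R$ with $m$ columns. Given $Y$, draw a $p$-set $S$ with probability proportional to $\det M_S$, where $M_S=Y_S^\top Y_S+xI$.*

*With probability at least $0.95$ over $(Y,S)$, the following hold for an absolute constant $C_1$:*

1. *$\Pr[J\subseteq S\mid Y]\le(62p^{-\epsilon})^{|J|}$ for all $J$;*
2. *$(M_S^{-1})_{jj}\le160/\beta$ for every $j\in S$;*
3. *$\operatorname{tr}M_S^{-1}\le C_1\beta/x$ and $\operatorname{tr}M_S^{-1/2}\le C_1\beta\log p/\sqrt x$;*
4. *$\|R_SM_S^{-1/2}\|_F^2\le C_1\sqrt{p/x}\,\|R\|_F^2/m$.*

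The next lemma allows noise whose operator norm is much larger than the smallest singular value of the repaired matrix.

**Lemma 3.3.** *Let $B$ be an invertible square matrix, $N$ a standard Gaussian matrix of the same size, $R$ a fixed matrix, and $\eta>0$. In each case below, with probability at least $0.99$, the matrix $B+\eta N$ is invertible and the stated bound holds.*

*(a) If $\eta^2\|B^{-1}\|_F^2\le10^{-3}$, then $\|R(B+\eta N)^{-1}\|_F^2\le1000\|RB^{-1}\|_F^2$.*

*(b) If $\eta^2\|B^{-1}\|_2\operatorname{tr}[(B^\top B)^{-1/2}]\le10^{-6}$, then $\|(B+\eta N)^{-1}\|_2\le2\|B^{-1}\|_2$.*

We now combine the three lemmas.

**Lemma 3.4.** *Fix $\epsilon\in(0,1]$, let $p\ge p_0(\epsilon)$, and assume (3). Let $Z=Z_0+\sqrt2\,\Gamma$ with $\Gamma$ standard Gaussian, and fix $R$ with $m$ columns. Each of the following holds with probability at least $3/4$.*

*(a) Some invertible $p\times p$ submatrix $Z_S$ satisfies $\|R_SZ_S^{-1}\|_F^2\le C\sqrt{p/\log p}\,\|R\|_F^2/m$.*

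*(b) Some invertible $p\times p$ submatrix $Z_S$ satisfies $\|Z_S^{-1}\|_2\le C$.*

*Proof.* We may assume $R\ne0$. Let $\gamma$ be a sufficiently small absolute multiple of $\epsilon^2$. Take $x=\gamma\log p$ for (a) and $x=\gamma$ for (b). Set
$$\beta=\sqrt{x\kappa},\qquad a=\frac\epsilon8,\qquad \eta^2=\frac{160x^2}{a^2\beta\log p}.$$
These numbers are deterministic, and $\eta\le1$ for large $p$. Split the noise as
$$Z=Y+\eta\Gamma',\qquad Y=Z_0+\sqrt{2-\eta^2}\,\Gamma'',$$
where $\Gamma',\Gamma''$ are independent standard Gaussian matrices. Draw $S$ from $Y$ as in Lemma 3.2, and suppose its four conclusions hold.

Take a polar decomposition $Y_S=OW^{1/2}$, where $W=Y_S^\top Y_S$ and $O$ is orthogonal. Define
$$B=O(W+xI)^{1/2},\qquad \Delta=B-Y_S.$$
Since $\sqrt{w+x}-\sqrt w\le x/\sqrt{w+x}$, we have $\Delta^\top\Delta\preceq x^2M_S^{-1}$. By conclusion 2, every column of $\Delta$ has squared norm at most $160x^2/\beta$. Thus the columns of $U(S)=\Delta/\eta$ have norm at most $a\sqrt{\log p}$. Moreover,
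$$Y_S+\eta\,(U(S)+N)=B+\eta N,\qquad B^\top B=M_S.$$

In case (a), conclusion 3 gives
$$\eta^2\|B^{-1}\|_F^2\le\frac{160C_1x}{a^2\log p}=\frac{160C_1\gamma}{a^2}\le10^{-3}.$$
By Lemma 3.3(a) and conclusion 4, with probability at least $0.99$ over $N$,
$$\|R_S(B+\eta N)^{-1}\|_F^2\le1000C_1\sqrt{p/x}\,\|R\|_F^2/m.$$

In case (b), we have $\|B^{-1}\|_2\le x^{-1/2}$, and conclusion 3 gives
$$\eta^2\|B^{-1}\|_2\operatorname{tr}M_S^{-1/2}\le160C_1\gamma/a^2\le10^{-6}.$$
Hence $\|(B+\eta N)^{-1}\|_2\le2/\sqrt\gamma$ with probability at least $0.99$.

In either case, the experiment $(Y,S,N)$ succeeds with probability at least $0.94$. By Markov's inequality, with probability at least $0.88$ over $Y$, its conditional success probability is at least $1/2$. Fix such a $Y$. Conclusion 1 depends only on $Y$, so it holds.

Let $\mathcal G_S$ be the open set of matrices $\Omega$ for which $Y_S+\eta\Omega$ is invertible and satisfies the desired inequality strictly, with $C$ sufficiently large. For sets $S$ that violate conclusion 2, take instead $U(S)=0$ and $\mathcal G_S=\emptyset$. Since $2a+a^2/2\le\epsilon/2$, Lemma 3.1 applies with $q=62p^{-\epsilon}$ for large $p$. With probability at least $0.99$, it gives a set $S$ with $\Gamma'_S\in\mathcal G_S$. Finally, $0.88\cdot0.99>3/4$. ∎

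The next lemma transfers this result to an arbitrary smoothed matrix.

**Lemma 3.5.** *Let $p\ge p_0(\epsilon)$, $p^{-1/3}\le\sigma\le1/6$, and $\delta\in(0,1/2)$. Fix $A$ and a set $H\subseteq[d]$ with $|H|\ge d/2$. Let $P$ be a uniformly random $m$-subset of $H$, where $m\ge C\sigma^{-2}p^{1+\epsilon}\log(2/\delta)$. Let $V_1\in\mathbb R^{d\times p}$ contain leading right singular vectors of $A$.*

*With probability at least $1-\delta$ over $P$ and the columns $G_H$, there are $p$-sets $S,S'\subseteq P$ such that*
$$\|(I-\Pi_S)A\|_F^2\le\frac C{\sigma^2}\sqrt{\frac p{\log p}}\;\tau_p(A),\qquad \|(V_1^\top F_{S'})^{-1}\|_2\le\frac{C\sqrt d}{\sigma}.$$

We also record an interpolation identity. Put $A_\perp=A-AV_1V_1^\top$. Whenever $V_1^\top F_S$ is invertible,
$$A-\tilde A_S(V_1^\top F_S)^{-1}V_1^\top=A_\perp-A_\perp F_S(V_1^\top F_S)^{-1}V_1^\top. \tag{4}$$

**Theorem 3.6.** *Fix $\epsilon\in(0,1]$. Let $A$ be any $n\times d$ matrix and let $\delta\in(0,1/2)$. Suppose*
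$$k^{-1/3}\le\sigma\le1/6,\qquad d\ge C\sigma^{-2}k^{1+\epsilon}\log(2/\delta).$$
*With probability at least $1-\delta$, there are $k$-sets $S,S'$ such that*
$$f(\tilde A,S)\le\frac C{\sigma^2}\sqrt{\frac k{\log k}}\;\tau_k(\tilde A),\qquad \|(I-\Pi_{S'})\tilde A\|_2\le\frac{C\sqrt d}{\sigma}\,s_{k+1}(\tilde A).$$
*If $A$ is $k\times d$ with orthonormal rows, and the rows of $\tilde V$ form an orthonormal basis of the row space of $\tilde A$, then $S'$ can be chosen with $\|\tilde V_{S'}^{-1}\|_2\le C\sqrt d/\sigma$.*

*Proof.* For $k<p_0(\epsilon)$, the worst-case bounds of [8, 11, 12] suffice. Otherwise apply Lemma 3.5 with $p=k$, $P=H=[d]$, and failure probability $\delta/2$. The event (1) fails with probability at most $\delta/2$.

Under (1), passing between $A$ and $\tilde A$ changes residual norms and singular values by constant factors. This proves the first bound. By (4),
$$\|(I-\Pi_{S'})A\|_2\le s_{k+1}(A)\left(1+\tfrac32C\sqrt d/\sigma\right),$$
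which proves the second. For the last claim, take $V_1=A^\top$ and use $\|\tilde V_{S'}^{-1}\|_2\le\|\tilde A\|_2\|\tilde A_{S'}^{-1}\|_2$. ∎

For $p<k$, we apply Lemma 3.5 after projecting out the kept columns. The cost of keeping them is bounded as follows.

**Lemma 3.7.** *Let $0<\sigma\le1/6$, $d\ge Ck$, and $0\le p\le k$. With probability at least $0.97$, the set $T$ of Algorithm 1 satisfies*
$$\tau_p\big((I-\Pi_T)A\big)\le\frac C{\sigma^2}\cdot\frac{k+1}{p+1}\,\tau_k(A).$$

**Theorem 3.8.** *Fix $\epsilon\in(0,1]$. Let $p\le k\le n$ and $p^{-1/3}\le\sigma\le1/6$. Set $m=\lceil C\sigma^{-2}p^{1+\epsilon}\rceil$ and suppose $d\ge\max\{Ck,2m\}$. For every $A$, with probability at least $0.9$, Algorithm 1 returns a $k$-set $S$ with*
$$f(\tilde A,S)\le\frac C{\sigma^4}\cdot\frac{k}{\sqrt{p\log p}}\;\tau_k(\tilde A).$$
*Its running time is $O(nd(k+m)+dm^2+m^pp^3)$.*

*Proof.* Suppose first that $p\ge p_0(\epsilon)$. Condition on the first $\lfloor d/2\rfloor$ columns of $G$ and on $T$. This fixes $E=(I-\Pi_T)A$. The other columns of $G$ and the pool $P$ retain their original distribution, and $(I-\Pi_T)\tilde A=EF$.

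Apply Lemma 3.5 to $E$, with $H$ the second half of the indices and $\delta=0.01$. Projecting out $\tilde A_T$ and then $(EF)_Q$ is the same as projecting out $\tilde A_{T\cup Q}$. Hence some $p$-set $Q\subseteq P$ satisfies
$$\|(I-\Pi_{T\cup Q})A\|_F^2\le\frac C{\sigma^2}\sqrt{\frac p{\log p}}\,\tau_p(E)\le\frac {C'}{\sigma^4}\frac{k}{\sqrt{p\log p}}\,\tau_k(A),$$
where the last step is Lemma 3.7. Together with (1), this gives the claimed bound for $T\cup Q$. The returned set is at least as good, and the failure probabilities sum to less than $0.1$.

If $p<p_0(\epsilon)$, Lemma 3.7 with swap size $0$ shows that $S_0$ already satisfies the bound.

**Running Time Analysis.** Frequent Directions with sketch size $2k$ takes $O(ndk)$ time [10], and step 3 takes $O(dk^2)$ time. Form $\tilde E=(I-\Pi_T)\tilde A$ in $O(ndk)$ time. Then compute $\tilde E_P^\top\tilde E$ and $\tilde E_P^\top\tilde E\tilde E^\top\tilde E_P$ in $O(ndm+dm^2)$ time. Each of the at most $m^p$ candidates is evaluated in $O(p^3)$ time from
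$$f(\tilde A,T\cup Q)=\|\tilde E\|_F^2-\operatorname{tr}\big[(\tilde E_Q^\top\tilde E_Q)^\dagger\,\tilde E_Q^\top\tilde E\tilde E^\top\tilde E_Q\big].\qquad∎$$

## 4 Lower Bounds

We now show that the dependence on $k$ and $p$ is essentially the best possible. All constants in this section are absolute.

**Theorem 4.1.** *Let $0\le\sigma\le1/6$, $Ck\le d\le e^{ck}$, and $1\le p\le k$. There is a $(k+d)\times d$ matrix $A$ for which both statements hold with probability at least $0.9$.*

*(a) Every $k$-set $S$ satisfies*
$$f(\tilde A,S)\ge c\sqrt{k/\log d}\;\tau_k(\tilde A),\qquad \|(I-\Pi_S)\tilde A\|_2\ge c\sqrt{d/\log d}\;s_{k+1}(\tilde A).$$

*(b) Every $k$-set $S$ with $|S\setminus S_0|\le p$, where $S_0$ is the initial solution of Algorithm 1, satisfies*
$$f(\tilde A,S)\ge\frac{ck}{\sqrt{p\log d}}\;\tau_k(\tilde A).$$

*Proof.* Let $X_0$ be a $k\times d$ standard Gaussian matrix, let $\Lambda\ge\sqrt k$, and put $X=X_0F$. Take
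$$A=\begin{pmatrix}\Lambda X_0\\ I_d\end{pmatrix},\qquad \tilde A=\begin{pmatrix}\Lambda X\\ F\end{pmatrix}.$$
It suffices to prove the claim for this random $A$, since averaging then gives a fixed one.

Condition on an $F$ satisfying (1). Then $\tau_k(\tilde A)\le9d/4$ and $s_{k+1}(\tilde A)\le3/2$. By Fact 2.1, $XX^\top\succeq(d/16)I$ with probability at least $0.99$.

For each $k$-set $S$, we have $X_S=\Gamma^{(S)}(F_S^\top F_S)^{1/2}$ with $\Gamma^{(S)}$ standard Gaussian. Call $S$ *$t$-typical* if $X_S$ has $t$ singular values at most $Ct/\sqrt k$. By Fact 2.4, for $t\le k/2$, a fixed set fails to be $t$-typical with probability at most $Ce^{-ct^2}$.

Put $\Phi=(X_SX_S^\top+I/(4\Lambda^2))^{-1/2}$. For a vector $v$ supported outside $S$, (1) gives
$$\|(I-\Pi_S)\tilde Av\|^2\ge\min_z\left(\Lambda^2\|Xv-X_Sz\|^2+\tfrac14\|z\|^2\right)=\tfrac14\|\Phi Xv\|^2.$$
Therefore, for $\xi\in\{2,F\}$,
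$$\|(I-\Pi_S)\tilde A\|_\xi\ge\tfrac12\left(\tfrac{\sqrt d}{4}\|\Phi\|_\xi-\|\Phi X_S\|_\xi\right).$$
Here $\|\Phi X_S\|_2\le1$ and $\|\Phi X_S\|_F\le\sqrt k$. If $S$ is $t$-typical, then $\Phi$ has $t$ singular values at least $c\sqrt k/t$. Since $d\ge Ck$, we obtain
$$f(\tilde A,S)\ge cdk/t,\qquad \|(I-\Pi_S)\tilde A\|_2\ge c\sqrt{dk}/t. \tag{5}$$

For (a), take $t=\lceil C\sqrt{k\log d}\rceil$, which is at most $k/2$ by the upper bound on $d$. A union bound shows that all sets are $t$-typical with probability at least $0.99$.

For (b), take $t=\lceil C\sqrt{p\log d}\rceil$. Call $S$ *exceptional* if some set within $p$ swaps of it is not $t$-typical. There are at most $d^{2p}$ such sets. So a fixed $S$ is exceptional with probability at most $d^{-C'}$, where $C'$ is as large as we wish.

As $\Lambda\to\infty$, the guarantee in step 2 forces the row space of $V$ to converge to that of the first half of $X$. Also $\Pr[S_0=S\mid V]=\det(V_S)^2$, as shown in the proof of Lemma 3.7. For large $\Lambda$, at a cost of $0.01$ in probability, we may therefore draw $S_0$ from the first half with probability proportional to $\det(X_S)^2$.

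This probability is proportional to $\omega_S\varphi_S$. Here the weights $\omega_S\propto\det(F_S^\top F_S)$ sum to one, and $\varphi_S=\det(\Gamma^{(S)})^2/k!$. The variable $\varphi_S$ is a product of independent variables $\chi_i^2/i$ for $1\le i\le k$. Their moments of orders $2$ and $-1/4$ are $1+O(1/i)$. Hence $\mathbb E\varphi_S^2$ and $\mathbb E\varphi_S^{-1/4}$ are at most $k^{O(1)}$.

By Jensen's and Markov's inequalities, $\sum_S\omega_S\varphi_S\ge k^{-O(1)}$ with probability at least $0.99$. By Cauchy–Schwarz, the exceptional sets contribute at most $k^{O(1)}d^{-C'/2}$ to this sum in expectation. Thus, for large $C'$, the set $S_0$ is exceptional with probability at most $0.02$. Now apply (5). All failure probabilities together are below $0.1$. ∎

## 5 Conclusion

For a fixed noise level and $Ck^{1+\epsilon}\le d\le k^{O(1)}$, the best ratio that can be guaranteed for smoothed CSS with exactly $k$ columns is $\Theta(\sqrt{k/\log k})$. Multi-swap local search interpolates between order $k$ and this value in time linear in $n$ and $d$.

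Our algorithm needs an additive $k^{O(k)}$ time to reach the optimal order. Whether polynomial time suffices remains open, as does the best dependence on $\sigma$. We do not prove the conjecture of [11] for unperturbed matrices.

## References

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.

[2] N. Amsel et al. Linear systems and eigenvalue problems: Open questions from a Simons workshop. arXiv:2602.05394, 2026.

[3] J. Borcea, P. Brändén, and T. M. Liggett. Negative dependence and the geometry of polynomials. *Journal of the AMS*, 22(2), 2009.

[4] A. Cortinovis and D. Kressner. Adaptive randomized pivoting for column subset selection, DEIM, and low-rank approximation. arXiv:2412.13992, 2024.

[5] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

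[6] M. Dereziński, R. Khanna, and M. W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. In *NeurIPS*, 2020.

[7] A. Deshpande and L. Rademacher. Efficient volume sampling for row/column subset selection. In *FOCS*, 2010.

[8] A. Deshpande, L. Rademacher, S. Vempala, and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2, 2006.

[9] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194(2), 2021.

[10] M. Ghashami, E. Liberty, J. M. Phillips, and D. P. Woodruff. Frequent Directions: Simple and deterministic matrix sketching. *SIAM Journal on Computing*, 45(5), 2016.

[11] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra and its Applications*, 261, 1997.

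[12] M. Gu and S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM Journal on Scientific Computing*, 17(4), 1996.

[13] V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. In *SODA*, 2012.

[14] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness. *SIAM Review*, 53(2), 2011.

[15] I. Kozyrev and A. Osinsky. Subset selection for matrices by volume sampling. arXiv:2610.08576, 2026.

[16] C. McDiarmid. Clutter percolation and random graphs. *Mathematical Programming Study*, 13, 1980.

[17] B. Ordozgoiti, S. Gómez Canaval, and A. Mozo. Iterative column subset selection. *Knowledge and Information Systems*, 54(1), 2018.

[18] A. Osinsky and I. Kozyrev. Subset selection for matrices by column exchange. arXiv:2604.14418, 2026.

[19] A. Sankar, D. A. Spielman, and S.-H. Teng. Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 28(2), 2006.

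[20] S. J. Szarek. Condition numbers of random matrices. *Journal of Complexity*, 7(2), 1991.

[21] Y. Zou, Z. Huang, J. Xu, J. Wang, and Q. Feng. Linear time approximation algorithm for column subset selection with local search. In *NeurIPS*, 2024.

## A Appendix

### A.1 Missing Proofs

**Proof of Lemma 3.1.** Write $u_j$ and $N_j$ for the columns of $U(S)$ and $N$. Let $\mathcal T$ be the event that $\langle u_j,N_j\rangle\le2a\log p$ for every $j\in S$. A Gaussian tail bound gives $\Pr[\mathcal T^c]\le p\cdot p^{-2}\le0.1$.

Given $S$, the density of $u_j+N_j$ relative to standard Gaussian measure, evaluated at its realized value, is $\exp(\langle u_j,N_j\rangle+\|u_j\|^2/2)$. On $\mathcal T$, this is at most $D=p^{2a+a^2/2}$.

Divide $\mathbb R$ into $t$ intervals of equal Gaussian measure. Their products divide $\mathbb R^p$ into $\nu=t^p$ cells of equal measure. As $t\to\infty$, the cell containing any fixed point shrinks to that point. Let $\mathcal C_t$ be the event that the product of the cells containing the columns $u_j+N_j$ lies in $\mathcal G_S$. Since $\mathcal G_S$ is open, Fatou's lemma lets us fix $t\ge2$ with $\Pr[\mathcal T\cap\mathcal C_t]\ge1/3$.

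Condition on $\mathcal T\cap\mathcal C_t$ and define
$$\Sigma=\{(j,\operatorname{cell}(u_j+N_j)):j\in S\}\subseteq[m]\times[\nu].$$
Before this conditioning, the columns are independent given $S$. The density bound therefore gives, for nonempty $J$,
$$\Pr[J\subseteq\Sigma]\le3(qD/\nu)^{|J|}\le(3qD/\nu)^{|J|}.$$
By Fact 2.2, retaining each pair independently with probability $1/\nu$ captures a set in the support of $\Sigma$ with probability at least $0.99$.

Now, for one index $j$ at a time, replace its independently retained cells by a single uniformly random cell. Each set in the support uses at most one cell with index $j$. Thus, given the other indices, success is either certain or requires hitting a particular set of $b$ cells. The replacement changes that probability from $1-(1-1/\nu)^b$ to $b/\nu$, which is at least as large.

After all replacements, the retained cells are distributed as the cells of the columns of $\Gamma$. The definition of $\mathcal C_t$ gives the claim. ∎

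**Proof of Lemma 3.2.** Throughout, $o(1)$ refers to $p\to\infty$. Note that $\beta\ge\sqrt{\gamma/17}\,p^{1/6}$. Write $y_j$ for the columns of $Y$.

*Step 1: the matrix $Y$.* By Fact 2.1 and (2), with probability $1-o(1)$,
$$YY^\top\succeq\tfrac m4I,\qquad \|Y-Z_0\|_2\le3\sqrt m,\qquad \|y_j\|^2\le15Lp\ \text{ for all }j. \tag{6}$$
The first two bounds imply
$$\tfrac1{53}(mI+Z_0Z_0^\top)\preceq YY^\top\preceq18(mI+Z_0Z_0^\top).$$
In Steps 2–4, fix a $Y$ satisfying (6). Let $\mu_1,\dots,\mu_p$ be the eigenvalues of $YY^\top$, and put
$$K=m\sum_i\mu_i^{-1},\qquad b=\sqrt{Kx}.$$
Then $\kappa/18\le K\le\min\{53\kappa,4p\}$, so $\beta/5\le b\le8\beta$.

*Step 2: the number of small singular values.* Expanding in principal minors gives
$$\Psi(u):=\sum_{|S|=p}\det(Y_S^\top Y_S+uI)=\Psi(0)\sum_{j=0}^pw_ju^j,\qquad w_j=\binom{m-p+j}{j}e_j(\mu^{-1}).$$
Since $\mu_i^{-1}\le4/m$, the quantity $(j+1)e_{j+1}(\mu^{-1})/e_j(\mu^{-1})$ lies between $(K-4j)/m$ and $K/m$. Hence
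$$\frac{K-4j}{2}\le(j+1)^2\frac{w_{j+1}}{w_j}\le K\qquad(0\le j<p). \tag{7}$$
Let $\ell$ be a random integer with $\Pr[\ell=j]\propto w_jx^j$, and let $h(S)=x\operatorname{tr}M_S^{-1}$. By (7), $\mathbb E\ell^2\le Kx$. Therefore
$$\mathbb Eh(S)=x\Psi'(x)/\Psi(x)=\mathbb E\ell\le b. \tag{8}$$

For large $p$ we have $x\le K/4$, so $b\le K/2$. Then (7) gives $\Pr[\ell=j+1]\ge4\Pr[\ell=j]$ whenever $j+1\le b/4$. It follows that $\mathbb E2^{-\ell}\le6\cdot2^{-b/4}$. Using $e^{-v}\le1-v/2$ on $[0,1]$, we obtain
$$\mathbb Ee^{-h(S)}\le\mathbb E\det(I-\tfrac x2M_S^{-1})=\frac{\Psi(x/2)}{\Psi(x)}=\mathbb E2^{-\ell}.$$
Since $(\log2)/4>1/8$, Markov's inequality gives
$$\Pr[h(S)<\beta/40]\le6e^{b/8}2^{-b/4}=o(1). \tag{9}$$

*Step 3: the trace of $M_S^{-1/2}$.* For $u\ge x$, let $n(u)$ count the eigenvalues of $Y_S^\top Y_S$ that are at most $u$. By (7), $w_j\le K^j/(j!)^2$. Thus
$$\mathbb E2^{n(u)}\le\Psi(3u)/\Psi(x)\le e^{2\sqrt{3Ku}},$$
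and Jensen's inequality gives $\mathbb En(u)\le5\sqrt{Ku}$. Group the eigenvalues at the thresholds $4^ix$ for $0\le i\le\lceil\log_2p\rceil$. This yields
$$\mathbb E\operatorname{tr}M_S^{-1/2}\le\frac{5b+10b\lceil\log_2p\rceil+1}{\sqrt x}. \tag{10}$$

*Step 4: marginals and the residual.* Put $M=Y^\top Y+xI_m$. Let $\bar M$ be the expectation of $M_S^{-1}$ padded with zeros to size $m\times m$. Then $\bar M$ is the gradient of the logarithm of the sum of the $p\times p$ principal minors of $M$. That sum is $e_p(\lambda)$, where $\lambda$ lists the eigenvalues of $M$.

In an eigenbasis of $M$, the matrix $\bar M$ is therefore diagonal with entries $\partial_i\log e_p(\lambda)$. In particular, it is scalar on $\ker Y$. The eigenvalues of $M\bar M$ lie in $[0,1]$ and sum to $p$. Consequently,
$$\Pr[j\in S]=(M\bar M)_{jj}\le y_j^\top(YY^\top)^{-1}y_j+\frac p{m-p}\le\frac{62Lp}m\le62p^{-\epsilon}.$$
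Fact 2.3 gives conclusion 1.

By (8), the scalar value of $\bar M$ on $\ker Y$ is at most $\operatorname{tr}\bar M/(m-p)\le2b/(xm)$. Write $R=RY^\dagger Y+R^\perp$, so that the rows of $R^\perp$ lie in $\ker Y$. Since $\|Y_SM_S^{-1/2}\|_2\le1$,
$$\begin{aligned}\mathbb E\|R_SM_S^{-1/2}\|_F^2&\le2\|RY^\dagger\|_F^2+2\operatorname{tr}\big(R^\perp\bar M(R^\perp)^\top\big)\\&\le\left(8+\frac{4b}x\right)\frac{\|R\|_F^2}m\le16\sqrt{\frac px}\,\frac{\|R\|_F^2}m.\end{aligned} \tag{11}$$
Markov's inequality applied to (8), (10) and (11) gives conclusions 3 and 4, except with probability $0.03$.

*Step 5: the diagonal of $M_S^{-1}$.* Here we average over $Y$ as well, without conditioning on (6). For a $(p-1)$-set $T$, put $\Theta_T=x(Y_TY_T^\top+xI)^{-1}$. If $S=T\cup\{j\}$, the Schur complement formula gives
$$\frac1{(M_S^{-1})_{jj}}=\frac{\det M_S}{\det M_T}=x+y_j^\top\Theta_Ty_j. \tag{12}$$
Also $\operatorname{tr}\Theta_T\ge h(S)$, because $Y_S$ is square and $Y_TY_T^\top\preceq Y_SY_S^\top$.

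Call $(T,j)$ *bad* if $\operatorname{tr}\Theta_T\ge\beta/40$ and $y_j^\top\Theta_Ty_j\le\beta/160$. Given the other columns, $y_j$ is Gaussian with covariance at least $I$. Since $0\preceq\Theta_T\preceq I$, whatever the mean of $y_j$,
$$\mathbb E_{y_j}e^{-y_j^\top\Theta_Ty_j/2}\le\det(I+\Theta_T)^{-1/2}\le2^{-\operatorname{tr}\Theta_T/2}.$$
So the conditional probability that $(T,j)$ is bad is at most $e^{-\beta/200}$.

Let $\Psi_j$ be the sum of $\det M_S$ over the $p$-sets avoiding $j$. It does not depend on $y_j$, and $\Psi_j\le\Psi(x)$. By (12) and double counting,
$$p\,\Psi_j\ge(m-p)\,x\sum_{T\not\ni j}\det M_T.$$
For a bad pair, $\det M_{T\cup\{j\}}\le(x+\beta)\det M_T$. Therefore
$$\begin{aligned}\Pr[\exists j\in S:(S\setminus\{j\},j)\text{ is bad}]&\le\sum_j(x+\beta)e^{-\beta/200}\;\mathbb E\frac{\sum_{T\not\ni j}\det M_T}{\Psi_j}\\&\le2p\left(1+\frac\beta x\right)e^{-\beta/200}=o(1).\end{aligned}$$
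Together with (9) and (12), this proves conclusion 2 with probability $1-o(1)$. The total failure probability is $0.03+o(1)$. ∎

**Proof of Lemma 3.3.** By rotational invariance, we may assume that $B^{-1}=D$ is a positive diagonal matrix.

(a) Put $W=I+\eta ND$, $\theta_j=\eta^2D_{jj}^2$, and $\theta=\sum_j\theta_j\le10^{-3}$. Then $R(B+\eta N)^{-1}=RD\,W^{-1}$. Distinct multilinear monomials in the entries of $N$ are orthonormal. Expanding the determinant gives
$$\mathbb E\det W=1,\qquad \operatorname{Var}(\det W)=\sum_{r\ge1}r!\,e_r(\theta_1,\theta_2,\dots)\le\frac\theta{1-\theta}.$$
The same expansion gives $\mathbb E(\operatorname{adj}W)_{jj}^2\le1/(1-\theta)$.

For $i\ne j$, a monomial of $(\operatorname{adj}W)_{ij}$ matches the rows $J\cup\{i\}$ of $N$ with the columns $J\cup\{j\}$, for some set $J$ avoiding $i$ and $j$. Hence
$$\mathbb E(\operatorname{adj}W)_{ij}^2\le\theta_j\sum_{r\ge0}(r+1)\theta^r=\frac{\theta_j}{(1-\theta)^2}.$$
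For fixed $j$, different values of $i$ involve disjoint sets of monomials. Summing over $j$, we obtain
$$\mathbb E\|RD\operatorname{adj}W\|_F^2\le\frac{\|RD\|_F^2}{(1-\theta)^2}.$$
By Chebyshev's and Markov's inequalities, with probability at least $0.99$ we have both $\det W\ge1/2$ and $\|RD\operatorname{adj}W\|_F^2\le250\|RD\|_F^2$. This proves (a).

(b) Gordon's bound $\mathbb E\|D_1ND_2\|_2\le\|D_1\|_2\|D_2\|_F+\|D_1\|_F\|D_2\|_2$ (see [14, Proposition 10.1]) gives
$$\mathbb E\|\eta D^{1/2}ND^{1/2}\|_2\le2\eta\sqrt{\|D\|_2\operatorname{tr}D}\le0.002.$$
With probability at least $0.99$, this norm is at most $1/2$. The claim then follows from
$$(B+\eta N)^{-1}=D^{1/2}(I+\eta D^{1/2}ND^{1/2})^{-1}D^{1/2}.\qquad∎$$

**Proof of Lemma 3.5.** Put $\tau=\tau_p(A)=\|A_\perp\|_F^2$, and define
$$R=A_\perp F,\qquad Z=\frac{\sqrt{2d}}\sigma V_1^\top F=\frac{\sqrt{2d}}\sigma V_1^\top+\sqrt2\,V_1^\top G.$$
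The matrix $V_1^\top G$ is standard Gaussian. It is independent of $A_\perp G$, because $A_\perp V_1=0$. Call an index $j$ *light* if
$$\|(V_1^\top)_{:j}\|^2\le8p/d,\qquad \|(A_\perp)_{:j}\|^2\le8\tau/d,\qquad \|A_\perp G_{:j}\|^2\le2\tau.$$
At most $d/4$ indices violate one of the first two conditions, so at least half of $H$ satisfies both. The third condition holds independently for each $j$ with probability at least $1/2$. By Hoeffding's inequality, $P$ contains at least $m/8$ light indices, except with probability $2e^{-cm}$.

Condition on $P$ and $A_\perp G_H$, and put $L=16/\sigma^2\le16p^{2/3}$. For a light index $j$, the mean of $Z_{:j}$ has squared norm at most $Lp$, and $\|R_{:j}\|^2\le10\tau/d$.

From the light indices of $P$, form as many disjoint groups of size $\lceil Lp^{1+\epsilon}\rceil$ as possible. Lemma 3.4 applies to these groups independently. By the choice of $m$, except with total probability $\delta$, there are $p$-sets $S,S'\subseteq P$ with
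$$\|R_SZ_S^{-1}\|_F^2\le C\sqrt{p/\log p}\;\tau/d,\qquad \|Z_{S'}^{-1}\|_2\le C.$$
Since $(V_1^\top F_S)^{-1}=(\sqrt{2d}/\sigma)Z_S^{-1}$, the first claim follows from (4). The same scaling gives the second. ∎

**Proof of Lemma 3.7.** After $i$ picks in step 3, the squared distances sum to $k-i$. The product of the selected squared distances is a Gram determinant. Hence, with $t=k-p$,
$$\Pr[T]=\det(V_T^\top V_T)\Big/\binom kt.$$

Let $R=A'(I-V^\top V)$. Since $RV^\top=0$, the derivative at $u=0$ of
$$\sum_{|T|=t}\det(V_T^\top V_T+uR_T^\top R_T)$$
is $\binom k{t-1}\|R\|_F^2$. A set with $\det(V_T^\top V_T)>0$ contributes $\det(V_T^\top V_T)\|R_TV_T^\dagger\|_F^2$ to this derivative. Every other set contributes a nonnegative amount. Thus
$$\mathbb E\|R_TV_T^\dagger\|_F^2\le\frac{k-p}{p+1}\|R\|_F^2.$$

Now consider the identity
$$A'-A'_TV_T^\dagger V=A'V^\top(I-V_TV_T^\dagger)V+(R-R_TV_T^\dagger V).$$
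The first term on the right has rank at most $p$. Let $\Pi$ project onto the sum of its column space and the span of $A'_T$. Then $\|(I-\Pi)A'\|_F^2\le\|R\|_F^2+\|R_TV_T^\dagger\|_F^2$. By Markov's inequality, with probability at least $0.99$,
$$\|(I-\Pi)A'\|_F^2\le200\,\frac{k+1}{p+1}\,\tau_k(A'). \tag{13}$$

Write $A'=AF'$, where $F'$ is the first half of the columns of $F$. Let $V_k$ contain $k$ leading right singular vectors of $A$. With probability at least $0.98$, (1) holds and, by (2), $s_k(V_k^\top F')\ge\sigma/4$. In that case $\tau_k(A')\le\frac94\tau_k(A)$, and
$$\|(I-\Pi)A_k\|_F\le\frac4\sigma\|(I-\Pi)A_kF'\|_F\le\frac4\sigma\left(\|(I-\Pi)A'\|_F+\tfrac32\sqrt{\tau_k(A)}\right).$$
Finally,
$$\tau_p\big((I-\Pi_T)A\big)\le\|(I-\Pi)A\|_F^2\le\|(I-\Pi)A_k\|_F^2+\tau_k(A).$$
Combining these bounds with (13) proves the lemma. ∎
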